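# The Worst-Case Error of the Primal-Dual Approach to Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard method for constrained Markov decision processes (CMDPs) pairs one step of regularized policy iteration with one subgradient step on the Lagrangian multipliers. We determine its worst-case error up to constant factors. We consider finite CMDPs with normalized costs and multipliers, exact policy evaluation, the standard initialization, effective horizon $H\ge3$, and at most $A\ge3$ actions per state. After $T$ iterations with constant policy step $\alpha$ and multiplier step $\beta$, the error is
$$\Theta\Big(\min\Big\{1,\ \frac{H\log A}{\alpha T}+\frac1{\beta T}+H\min\{\alpha,\beta\}\Big\}\Big),$$
whether the updates are simultaneous or alternating. The lower bound uses one constraint and at most five states, and it holds for every mixture of the iterates. For simultaneous updates with a common step of order $1/\sqrt m$ at iteration $m$, we show that the known $O(\log(T)/\sqrt T)$ rate is tight. Bounded common schedules that do not depend on $T$ can lower the exponent of the logarithm to any number above $1/2$, but not to $1/2$.

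## 1. Introduction

Many planning problems ask for a policy that minimizes one long-run cost while other long-run costs stay within budgets. Lagrangian duality turns such a CMDP into a family of ordinary Markov decision processes (MDPs), indexed by prices on the budgets. Solving an MDP for every price is expensive, so Chen, Dong and Wang (2021) make a single regularized policy update per price update. They prove that a mixture of the iterates has error $O(\log(T)/\sqrt T)$ with steps $\Theta(1/\sqrt m)$, and $O(1/(\eta T)+\eta)$ with a constant step $\eta$. Both bounds carry the factor $H=1/(1-\gamma)$, where $\gamma$ is the discount factor.

There are several reasons to suspect slack in these bounds. Logarithms of this kind often disappear when early iterates are discarded. Alternating updates speed up similar dynamics in zero-sum games. The bias of a constant step might come from poor averaging, in which case optimizing the mixing weights would remove it. We show that, in the worst case, none of these changes improves the order of the error.

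The obstruction is stronger than the familiar oscillation of the iterates around a solution. We construct a five-state CMDP in which the oscillating multiplier makes the algorithm *unlearn the optimal action*. With constant steps, the probability of that action tends to zero geometrically, so no mixture of the iterates is close to optimal.

The example also shows what it costs to make only one policy update per price. Under our normalization, the method with a common step, constant or bounded, needs $\Omega(H^2\log(A)/\delta^2)$ iterations to reach a small error $\delta$. Re-solving the MDP by policy iteration at every price needs only $O(H\log(1/\delta)/\delta^2)$ policy evaluations in total. With two separately tuned constant steps, the single-update method needs $\Theta(H/\delta^2)$ iterations.

### 1.1. Literature review

The algorithm is also known as the natural policy gradient primal-dual method. Ding et al. (2020, 2022) prove an $O(1/\sqrt T)$ rate for it with separate steps. Our upper bounds mostly follow their arguments and those of Chen et al. (2021) and Nedić and Ozdaglar (2009). In particular, the term $H\beta$ comes from the monotone-improvement argument of Ding et al. We add a bound that remains valid for arbitrarily large multiplier steps, a regime that Baelde (2026) reports in common implementations. Our main contribution is the matching lower bounds.

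Chen et al. support the optimality of their rate by the black-box lower bound for nonsmooth concave maximization. That bound does not settle the question, since modified methods attain $\tilde O(1/T)$ (Liu et al. 2021, Li et al. 2021), and since our dual problem is one-dimensional. Regularized and optimistic variants have last-iterate guarantees (Ding et al. 2023, Lu et al. 2026). Our lower bounds concern the unmodified method.

For unconstrained MDPs, Johnson et al. (2023) give lower bounds for policy mirror descent. Barua and Khodadadian (2026) prove a finite-horizon counterpart of our term $H\log A/(\alpha T)$. Li and Tsuchiya (2026) study the horizon dependence of policy optimization under adversarial costs. In our example the costs are fixed, and the algorithm generates the harmful price sequence itself.

We borrow from Bailey and Piliouras (2018) the observation that simultaneous updates increase an energy function in zero-sum games. Wibisono et al. (2022) obtain an $O(T^{-2/3})$ rate for alternating mirror descent in such games. A summability criterion of the kind in Theorem 2(c) appears in Li, Chen and Wang (2026) for time-uniform bounds on stochastic gradient descent.

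### 1.2. Organization of the paper and notations

Sections 2 and 3 fix the model and the algorithm. Section 4 states the results, and Section 5 presents the example behind them. Section 6 treats weakly coupled CMDPs, and Section 7 concludes. The main proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]^+$ for the coordinatewise positive part. Sums over $m<t$ start at $m=0$, and $\psi(x)=\log\cosh x$.

## 2. Constrained Markov Decision Process

Consider a finite CMDP with initial distribution $\mu_0$, cost $c(s,a)$, and auxiliary costs $d(s,a)\in\mathbb R^K$. We subtract the budgets from $d$. The problem is then to minimize $C(\pi)$ subject to $D(\pi)\le0$, where
$$\big(C(\pi),D(\pi)\big)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t\big(c(s_t,a_t),d(s_t,a_t)\big).$$
Let $C^*$ be the optimal value, and let $L(\pi,\lambda)=C(\pi)+\lambda^\top D(\pi)$. A feasible problem has a stationary optimal policy $\pi^*$, and strong duality holds (Altman 1999). A *mixture* draws one policy at time zero and follows it forever, so $C$, $D$ and $L$ are linear in the mixing weights.

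Throughout, we fix $\gamma\in[2/3,1)$ and an integer $A\ge3$.

**Assumption 1 (Normalization).** Each state has at most $A$ actions, $|c|\le1$, and $\|d\|\le1$. Some policy has $D(\pi)<0$, and some optimal multiplier has $\|\lambda^*\|\le1$.

Let $\Lambda=\{\lambda\ge0:\|\lambda\|\le2\}$. This is the setting of Chen et al. (2021) with their constants $M=r=1$ and $G=3$. We measure a policy by
$$\mathrm{Err}(\pi)=\max_{\lambda\in\Lambda}L(\pi,\lambda)-C^*=C(\pi)-C^*+2\big\|[D(\pi)]^+\big\|\le4 .$$
Duality gives $C(\pi)-C^*\ge-\|[D(\pi)]^+\|$. Hence $\mathrm{Err}(\pi)$ lies between one and three times the larger of $|C(\pi)-C^*|$ and $\|[D(\pi)]^+\|$.

## 3. The Primal-Dual Algorithm

Let $V^{\pi,\lambda}$ and $Q^{\pi,\lambda}$ be the value and action-value functions for the cost $c+\lambda^\top d$, both multiplied by $1-\gamma$. They are bounded by $3$ for $\lambda\in\Lambda$. Starting from the uniform policy $\pi_0$ and $\lambda_0=0$, the algorithm sets
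$$\lambda_{m+1}=\mathrm{Proj}_\Lambda\{\lambda_m+\beta_mD(\pi_m)\},\qquad
\pi_{m+1}(\cdot|s)\propto\pi_m(\cdot|s)\exp\{-\alpha_mQ^{\pi_m,\hat\lambda_m}(s,\cdot)\}.$$
The *simultaneous* version takes $\hat\lambda_m=\lambda_m$, and the *alternating* version takes $\hat\lambda_m=\lambda_{m+1}$. All evaluations are exact. The output $\bar\pi_T$ mixes $\pi_0,\dots,\pi_{T-1}$ with weights proportional to $\alpha_m$. Algorithm 1 of Chen et al. is the simultaneous version with a *common step* $\alpha_m=\beta_m=\eta_m$.

For given steps, define
$$\mathcal E_T^{\rm avg}=\sup\,\mathrm{Err}(\bar\pi_T),\qquad
\mathcal E_T^{\rm mix}=\sup\ \min\{\mathrm{Err}(\pi):\pi\text{ is a mixture of }\pi_0,\dots,\pi_{T-1}\}.$$
The suprema run over all CMDPs satisfying Assumption 1, with any numbers of states and constraints. A lower bound on $\mathcal E_T^{\rm mix}$ covers the last iterate, suffix averages, and weights optimized with full knowledge of the model.

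## 4. Convergence Analysis

We begin with constant steps, on which we place no restriction.

**Theorem 1 (Constant steps).** *There is a universal $\kappa>0$ such that the following holds for both versions of the algorithm, all constant steps $\alpha,\beta>0$, and all $T\ge1$. With*
$$U=\frac{H\log A}{\alpha T}+\frac1{\beta T}+H\min\{\alpha,\beta\},$$
*we have*
$$\kappa\min\{1,U\}\le\mathcal E_T^{\rm mix}\le\mathcal E_T^{\rm avg}\le11\min\{1,U\}.$$
*The lower bound needs only one constraint and at most five states.*

*Moreover, there is a five-state CMDP, independent of $T$, in which every mixture of iterates has error at least $\kappa\min\{1,H\alpha,H\beta\}$. Its initial state has a unique optimal action, and the probability of that action under $\pi_m$ tends to zero geometrically.*

Thus a common constant step $\eta\ge1-\gamma$ can leave an error of constant size forever. The best common constant step gives $\Theta(\min\{1,H\sqrt{\log(A)/T}\})$.

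The best pair of steps gives $\Theta(\min\{1,\sqrt{H/T}\})$. Indeed, $U\ge2\sqrt{H/T}$ always holds, while $\beta=1/\sqrt{HT}$ and $\alpha\ge\log(A)\sqrt{H/T}$ give $U\le3\sqrt{H/T}$. Multiplying the constraints by $\xi$ and dividing the radius of $\Lambda$ by $\xi$ turns a common step $\eta$ into the pair $(\eta,\xi^2\eta)$. So Theorem 1 also covers every such rescaling of the common-step method.

We next let the common step vary.

**Theorem 2 (Varying common steps).** *Consider the simultaneous version with $\alpha_m=\beta_m=\eta_m\in(0,\bar\eta]$, where $\bar\eta\ge1$. There is $\kappa>0$, depending only on $\bar\eta$, such that the following hold.*

*(a) For each $T$ there is a five-state CMDP in which every mixture of $\pi_0,\dots,\pi_{T-1}$ has error at least $\kappa\min\{1,H\sqrt{\log(A)/T}\}$. This holds even if the steps are chosen adaptively, with knowledge of the CMDP.*

*(b) For a fixed schedule, let $\underline\eta_m=\min_{k\le m}\eta_k$. Then*
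$$\kappa\min\Big\{1,\min_{t\le T}\frac{H(\log A+\sum_{m<t}\underline\eta_m^2)}{\sum_{m<t}\eta_m}\Big\}\le\mathcal E_T^{\rm mix}\le5\min\Big\{1,\min_{t\le T}\frac{H(\log A+\sum_{m<t}\eta_m^2)}{\sum_{m<t}\eta_m}\Big\}.$$

*(c) Let $r(T)>0$, with $Tr(T)$ nondecreasing. Some fixed infinite schedule achieves $\mathcal E_T^{\rm mix}=O(r(T))$ as $T\to\infty$ if and only if*
$$\sum_{T\ge1}\frac1{(Tr(T))^2}<\infty .$$
*In that case some schedule also achieves $\mathcal E_T^{\rm avg}=O(r(T))$.*

The two sides of (b) match for every nonincreasing schedule. For $\eta_m=\Theta(1/\sqrt{m+1})$ they give
$$\mathcal E_T^{\rm mix}=\Theta\big(\min\{1,H\log(AT)/\sqrt T\}\big).$$
The logarithm in the theorem of Chen et al. therefore cannot be removed by any reweighting of the iterates. By (c), another bounded schedule can achieve $O((\log T)^p/\sqrt T)$ exactly when $p>1/2$. In Theorem 2 the hard instance may depend on $T$.

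We can now compare with re-solving the MDP at each price, as in Le et al. (2019). Policy iteration reduces the sup-norm error by a factor $\gamma$ per step (Puterman 1994). So $O(H\log(1/\delta))$ evaluations give a policy with $L(\pi_m,\lambda_m)\le C^*+\delta/2$. By inequality (10) in the appendix, $N$ price updates with step $1/\sqrt N$ then give error at most $\delta/2+3/\sqrt N$. The total is $O(H\log(1/\delta)/\delta^2)$ evaluations. For $\delta<\kappa$, Theorems 1 and 2(a) show that a common step, constant or bounded, needs $\Omega(H^2\log(A)/\delta^2)$.

## 5. A Five-State Example

Fix $\sigma\in(0,1/3]$ and $\ell,\varepsilon\in(0,1]$. The CMDP $\mathcal M(\sigma,\ell,\varepsilon)$ has one constraint and starts in state $o$. Both costs vanish at $o$ and at a second decision state $o'$. The other three states are absorbing and have one action each, with costs
$$(c,d)(e_\pm)=\pm\frac{2\sigma}\gamma(-\ell,1),\qquad(c,d)(e_0)=(\varepsilon,0).$$
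Let $n=\lfloor(A-1)/2\rfloor$ and $p=(1-\gamma)(2-\gamma)/\gamma^2\in(0,1]$. The transitions are as follows.

| State | Action | Next state |
|---|---|---|
| $o$ | $\pm$ ($n$ copies of each sign) | $e_\pm$ or $e_0$, with probability $1/2$ each |
| $o$ | wait | $o'$ with probability $p$, otherwise $o$ |
| $o'$ | $\pm$ | $e_\pm$ or $o'$, with probability $1/2$ each |

At $\lambda=\ell$, the Lagrangian cost is $\varepsilon$ in $e_0$ and zero elsewhere. Waiting at $o$ and randomizing uniformly at $o'$ gives $C=D=0$. Hence $C^*=0$, the multiplier $\ell$ is optimal, and waiting is the only optimal action at $o$. Always choosing "$-$" is strictly feasible, so Assumption 1 holds.

The value of $p$ is chosen so that $D(\pi_m)$ does not depend on the probability of waiting. The multiplier and the choice of sign then form a closed system. Put $a_m=\alpha_m\sigma\ell$, $b_m=\beta_m\sigma/\ell$ and $Z=2/\ell-1$. Starting from $(x_0,z_0)=(0,-1)$, define
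$$z_{m+1}=\mathrm{Proj}_{[-1,Z]}\{z_m-b_m\tanh x_m\},\qquad x_{m+1}=x_m+a_m\hat z_m,\tag{1}$$
where $\hat z_m=z_m$ in the simultaneous version and $\hat z_m=z_{m+1}$ in the alternating version. Let
$$B_m=\psi(x_{m+1})-\psi(x_m)-(x_{m+1}-x_m)\tanh x_m\ge0 .$$

**Lemma 1.** *Run the algorithm on $\mathcal M(\sigma,\ell,\varepsilon)$, and let $u_m$ be the log-odds of waiting under $\pi_m$. Suppose that*
$$\Delta_t:=\frac{\log A}2+\sum_{m<t}B_m-\frac{2\varepsilon}H\sum_{m<t}\alpha_m\ge0\quad\text{for all }t\le T.\tag{2}$$
*Then $u_t\le-\Delta_t$ for $t\le T$, and every mixture of $\pi_0,\dots,\pi_T$ has error at least $\varepsilon/6$.*

The mechanism is as follows. At each iteration, the current price favors one of the two signs. Because the exponential is convex, the two signs together gain an extra $B_m$ in log-weight. Waiting receives no such gain, and its true advantage earns it only about $\alpha_m\varepsilon/H$. The price keeps oscillating, so $B_m$ does not die out. For small constant steps it can be made of order $\alpha\min\{\alpha,\beta\}$ on average. Waiting then loses unless $\varepsilon$ is at least of order $H\min\{\alpha,\beta\}$.

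## 6. Application to Weakly Coupled CMDPs

In a weakly coupled CMDP, $I$ sub-problems evolve independently, and their costs $c^i$ and budget-adjusted auxiliary costs $d^i$ are added. Chen et al. show that the policy update decomposes, so the work per iteration is linear in $I$. Their constant $G$ also grows with $I$, however, and so does the resulting iteration bound. Theorem 1 shows that this growth is unnecessary.

**Corollary 1.** *Suppose each sub-problem has at most $A$ actions per state, $|c^i|\le1$ and $\|d^i\|\le1$. Suppose the joint problem is strictly feasible and has $\|\lambda^*\|\le1$. With a constant common step $\eta$, the worst-case value of $\mathrm{Err}/I$, for the output or for the best mixture, is*
$$\Theta\Big(\min\Big\{1,\frac{H\log A}{\eta T}+H\eta\Big\}\Big),$$
*uniformly in $I$.*

*Proof.* Form the disjoint union of the sub-problems, and start in a uniformly chosen one. Its attainable pairs $(C,D)$ are those of the joint problem divided by $I$, because costs depend only on the marginal occupation measures. The joint iterates are product policies. Their factors are the iterates on the union with $\alpha=\eta$ and $\beta=I\eta$. Theorem 1 gives the upper bound. For the lower bound, take $I$ copies of its hard instance for these steps. ∎

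## 7. Conclusion and Future Directions

We have determined the worst-case error of the single-update primal-dual method for all constant steps and for all bounded nonincreasing common schedules. The horizon factor, the constant-step bias and the logarithm in the analysis of Chen et al. are all properties of the iterates themselves.

Our lower-bound constants are very small, and we have not tried to optimize them. The results do not cover unbounded varying steps, or two step sequences that vary independently. It would be interesting to know whether such schedules can beat $\sqrt{H/T}$.

## Appendix. Proof of Main Results

We first prove Lemma 1. Lemmas 2 and 3 then bound $\sum B_m$ from below, and Lemma 4 supplies the upper bounds. The theorems are proved last.

**Proof of Lemma 1.** Consider a policy that waits with log-odds $u$ and whose sign probabilities, at both $o$ and $o'$, are proportional to $e^{\mp x}$. Put $\tau=\tanh x$ and $y=\sigma(\lambda-\ell)$. The absorbing states have values $V(e_\pm)=\pm2y/\gamma$ and $V(e_0)=\varepsilon$. Therefore
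$$Q(o,\pm)=\pm y+\frac{\gamma\varepsilon}2,\qquad Q(o',\pm)=\pm y+\frac\gamma2V(o'),\qquad V(o')=-\frac{2y\tau}{2-\gamma}.$$
Write $V(o)=-y\tau+v$ and $\zeta=2(1-\gamma)/\gamma$. The choice of $p$ gives
$$\gamma\Big(\frac{2p}{2-\gamma}+1-p\Big)=1,\qquad\gamma(1-p)=1-\zeta .$$
Hence $Q(o,\text{wait})=-y\tau+(1-\zeta)v$. The Bellman equation at $o$ then yields
$$v=\frac{\gamma\varepsilon/2}{1+\zeta e^u},\qquad D(\pi)=-\sigma\tanh x,\qquad L(\pi,\ell)=v.\tag{3}$$

The two signs differ in action value by $2y$ at both decision states. A policy step of size $\alpha$ therefore preserves the form of the policy and replaces $x$ by $x+\alpha y$. With $\lambda_m=\ell(1+z_m)$, this and (3) give the recursion (1).

Before normalization, the step multiplies the probability of waiting by $\exp\{\alpha y\tau-\alpha(1-\zeta)v\}$. It multiplies the total probability of the two signs by $e^{-\alpha\gamma\varepsilon/2}\cosh(x+\alpha y)/\cosh x$. Taking logarithms and using (3), we obtain
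$$u_{m+1}=u_m+\frac{\alpha_m\varepsilon}H\cdot\frac{1+e^{u_m}}{1+\zeta e^{u_m}}-B_m .$$
If $u_m\le0$, the middle term is at most $2\alpha_m\varepsilon/H$. Also $u_0=-\log(2n)\le-\frac12\log A$. Induction using (2) gives $u_t\le-\Delta_t\le0$ for $t\le T$. By (3),
$$L(\pi_t,\ell)\ge\frac{\gamma\varepsilon}{2(1+\zeta)}=\frac{\gamma^2\varepsilon}{2(2-\gamma)}\ge\frac\varepsilon6 .$$
This inequality passes to mixtures, and $\mathrm{Err}(\pi)\ge L(\pi,\ell)$ because $C^*=0$. ∎

For fixed steps, $B_m$ does not depend on $\varepsilon$. Choosing the largest $\varepsilon\le1$ allowed by (2) gives
$$\mathcal E_T^{\rm mix}\ge\frac16\min\Big\{1,\ \min_{t\le T}\frac{H\big(\frac12\log A+\sum_{m<t}B_m\big)}{2\sum_{m<t}\alpha_m}\Big\}.\tag{4}$$

The next lemma shows that small simultaneous steps cannot stop the oscillation. Let $\mu=1/\cosh^2(38)$.

**Lemma 2.** *Consider the simultaneous recursion (1) with $0<a_m\le1/3$ and $b_m=\rho a_m$. Suppose that either (i) $\rho=1$, or (ii) $\rho\ge1$, $Z=1$, and $a_m$ is constant. Then, for all $m$ and $t$,*
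$$|z_m|\le5,\qquad B_m\ge\frac\mu2a_m^2z_m^2,\qquad\sum_{m<t}a_mz_m^2\ge\frac1{11}\sum_{m<t}a_m-100.\tag{5}$$

*Proof.* **The orbit is bounded.** We claim that if $z_m\le\bar z$ for all $m$, where $\bar z\ge1$, then $x_m\le1+\bar z(2+4\bar z)/3$ for all $m$.

By induction, it suffices to bound $x_{m+1}$ when $x_m\ge1$ and $z_m>0$. Let $k\ge1$ be the least index with $x_k,\dots,x_m\ge1$. On this stretch $z_j$ decreases and stays positive, so the projection is inactive. Since $\tanh1>3/4$, we get $\frac34\sum_{j=k}^{m-1}a_j\le z_k-z_m\le\bar z$. Thus
$$x_{m+1}\le x_{k-1}+\bar z\sum_{j=k-1}^ma_j\le1+\bar z\Big(\frac23+\frac{4\bar z}3\Big),$$
which proves the claim. The same argument applied to $(-x,-z)$, with $\bar z=1$, gives $x_m\ge-3$.

In case (ii) we have $z_m\le1$. In case (i), it suffices to bound $z_{m+1}$ when $z_m\ge1$ and $x_m<0$. Let $k\ge1$ be the least index with $z_k,\dots,z_m\ge1$. Then $\sum_{j=k}^{m-1}a_j\le x_m-x_k\le3$, so $z_{m+1}\le z_{k-1}+\frac23+3<5$.

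Hence $|z_m|\le5$ and $|x_m|\le38$ in both cases. As $\psi''\ge\mu$ on $[-38,38]$, the bound on $B_m$ follows.

**The orbit avoids the equilibrium.** Let $E_m=z_m^2/2+\rho\psi(x_m)$, so that $E_0=1/2$. If the projection is inactive at step $m$, then
$$E_{m+1}=E_m+\rho B_m+\tfrac12b_m^2\tanh^2x_m\ge E_m .$$
If it is active, then $|z_{m+1}|\ge1$. Thus $E_m\ge1/2$ for all $m$.

**The multiplier is often far from equilibrium.** We next show that
$$x_m(z_{m+1}-z_m)\le-\frac{a_m}2\big(1-z_m^2-z_{m+1}^2\big).$$
If the projection is inactive, the left side equals $-\rho a_mx_m\tanh x_m$, which is at most $-a_m\rho\psi(x_m)\le-a_m(1-z_m^2)/2$. If it is active, the left side is nonpositive and the right side is nonnegative. Adding $a_mz_mz_{m+1}$ gives
$$x_{m+1}z_{m+1}-x_mz_m\le-\frac{a_m}2+a_m(z_m^2+z_{m+1}^2).$$
Summing and using $|x_tz_t|\le190$, we find
$$\sum_{m<t}a_m(z_m^2+z_{m+1}^2)\ge\frac12\sum_{m<t}a_m-190 .$$
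In case (i), use $z_{m+1}^2\le2z_m^2+2/9$. In case (ii), use $\sum_{m<t}z_{m+1}^2\le\sum_{m<t}z_m^2$, which holds because $z_t^2\le1=z_0^2$. Each gives the last inequality in (5). ∎

For large steps and for alternating updates, we instead tune the instance so that the orbit is exactly periodic.

**Lemma 3.** *There is a universal $\kappa_0\in(0,1]$ with the following property. For either version and any constant steps $\alpha,\beta>0$, put $\theta=\min\{\alpha,\beta,1\}$. Then there are $\sigma\in(0,1/3]$ and $\ell\in(0,1]$ such that*
$$\sum_{m<t}B_m\ge\kappa_0\,\alpha\theta\,t-\tfrac14\qquad\text{for all }t.$$

*Proof.* Write $a=\alpha\sigma\ell$ and $b=\beta\sigma/\ell$.

**Case 1: simultaneous, $\alpha\theta\le5000$.** Take $\sigma=1/15000$ and $\ell=\min\{1,\sqrt{\beta/\alpha}\}$. Then $a=\sigma\min\{\alpha,\sqrt{\alpha\beta}\}\le1/3$ and $a^2\ge\sigma^2\alpha\theta$. Lemma 2 applies through (i) if $\beta<\alpha$ and through (ii) otherwise. It gives $\sum_{m<t}B_m\ge\mu a^2t/22-17\mu$.

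**Case 2: simultaneous, $\alpha\theta>5000$.** If $\beta>7$, take $\sigma=1/3$ and $\ell=1$. Then $Z=1$ and $b\tanh a\ge2$. The sequence $x_m/a$ runs through $0,-1,-2,-1,0,1,2,1$, and $(x_8,z_8)=(0,-1)$.

If $\beta\le7$, take $\sigma=1/10$ and $\ell=\beta/(10b)$, with $b\in[4,5]$ to be chosen. Then $Z>10$ and $a=\alpha\beta/(100b)\ge10$. Replacing $\tanh$ by the sign function gives the following orbit.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $x_m/a$ | $-1$ | $-2$ | $b-3$ | $3b-4$ | $4b-5$ | $4b-6$ |
| $z_m$ | $-1$ | $b-1$ | $2b-1$ | $b-1$ | $-1$ | $-1$ |

For $|x|\ge5$ we have $1-|\tanh x|<10^{-4}$. Inductively, the true orbit has $|x_m|\ge5$ for $1\le m\le6$, and it differs from each table entry by less than $0.01$. The projection makes $z_6=-1$ exactly. Since $x_6/a$ is continuous in $b$, some $b\in[4,5]$ gives $x_6=12a$. From there $z_m$ stays at $-1$ while $x_m$ falls by $a$ per step, so $(x_{18},z_{18})=(0,-1)$.

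In both subcases the period is at most $18$, and $a\ge\alpha\theta/500\ge10$. The first step of each period has $B_m=\psi(a)\ge a/2$. Hence $\sum_{m<t}B_m\ge\alpha\theta t/18000$.

**Case 3: alternating, $\alpha\beta\ge36$.** Take $\sigma=1/3$. The quantity $b\tanh a$ is continuous in $\ell$ and tends to $\alpha\beta/9\ge4$ as $\ell\downarrow0$.

If $b\tanh a\ge2$ at $\ell=1$, take $\ell=1$, so that $Z=1$ and $a=\alpha/3$. Otherwise choose $\ell$ with $b\tanh a=2$. In that case $1+a\ge a/\tanh a=\alpha\beta/18$, so $a\ge\alpha\beta/36\ge1$.

Either way, $\min\{a,a^2\}\ge\alpha\theta/36$, and $x_m$ runs periodically through $0,-a,0,a$. Every even step has $B_m=\psi(a)\ge\min\{a,a^2\}/5$, which suffices.

**Case 4: alternating, $\alpha\beta<36$.** Take $\ell=\frac19\min\{1,\sqrt{\beta/\alpha}\}$, with $\sigma\in[1/72,1/6]$ to be chosen. Put $h=\sqrt{ab}=\sigma\sqrt{\alpha\beta}\le1$. Then $a\le h/9$, $a^2\ge\sigma^2\alpha\theta/81$, and $Z\ge17$. Without the projection, (1) reads
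$$x_{m+1}-2x_m+x_{m-1}=-h^2\tanh x_m,\qquad x_0=0,\quad x_1=-a.\tag{6}$$
We study (6) and then check that the projection never acts.

Let $N$ be the first $m\ge1$ with $x_m\ge0$. For $m<N$, the slopes $\hat z_m=(x_{m+1}-x_m)/a$ increase from $-1$. Hence $|x_m|\le am$, and
$$-1\le\hat z_m\le-1+h^2m(m+1)/2.\tag{7}$$
In particular, $\hat z_m\le-1/2$ for $m\le1/(2h)$, and $N>1/(2h)$.

We also have $N\le k:=\lceil5/h\rceil\le6/h$. Otherwise $x_1,\dots,x_k\in[-1,0)$, where $\tanh|x|\ge|x|/2$. Multiply (6) by $w_m=\sin(\pi m/k)$ and sum by parts over $1\le m<k$. This gives
$$\frac{h^2}2\sum_mw_m|x_m|\le4\sin^2\Big(\frac\pi{2k}\Big)\sum_mw_m|x_m|+w_{k-1}x_k\le\frac{\pi^2}{k^2}\sum_mw_m|x_m|,$$
which contradicts $kh\ge5$.

These bounds show that $N$ takes different values at $\sigma=1/72$ and $\sigma=1/6$. If $x_N>0$ for every $\sigma$ in this interval, then $N$ would be locally constant, hence constant. So we can choose $\sigma$ with $x_N=0$.

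Since $\tanh$ is odd, (6) then gives $x_{N+j}=-x_{N-j}$, and the orbit has period $2N\le12/h$. The second half of the period repeats the slopes of the first half in reverse order. By (7), all slopes lie in $[-1,17]$, so this orbit also solves (1).

Each period begins with more than $1/(2h)$ steps on which $|\hat z_m|\ge1/2$ and $|x_m|,|x_{m+1}|\le1$. Each of these has $B_m\ge a^2/20$. Hence $\sum_{m<t}B_m\ge a^2t/480$. ∎

**Lemma 4.** *Under Assumption 1, the simultaneous version with any common steps satisfies*
$$\mathrm{Err}(\bar\pi_T)\le\frac{5H\big(\log A+\sum_{m<T}\eta_m^2\big)}{\sum_{m<T}\eta_m}.$$
*With constant steps, both versions satisfy*
$$\mathrm{Err}(\bar\pi_T)\le\frac{H\log A}{\alpha T}+H\min\Big\{\frac{9\alpha}2,\ \beta+\frac6T\Big\}+\frac2{\beta T}+\min\Big\{\beta,\ 6H\alpha+\frac2T\Big\}.$$

*Proof.* Let $\nu^{\pi'}$ be the normalized discounted state occupation measure of $\pi'$. We use the performance difference identity of Kakade and Langford (2002), which holds for any cost and any initial distribution:
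$$L(\pi,\lambda)-L(\pi',\lambda)=H\,\mathbb E_{s\sim\nu^{\pi'}}\big\langle Q^{\pi,\lambda}(s,\cdot),\ \pi(\cdot|s)-\pi'(\cdot|s)\big\rangle.\tag{8}$$
Write $Q_m=Q^{\pi_m,\hat\lambda_m}$ and $g_m=D(\pi_m)$. For $\lambda\in\Lambda$, we split
$$L(\pi_m,\lambda)-C^*=\big(L(\pi_m,\hat\lambda_m)-C^*\big)+g_m^\top(\lambda-\hat\lambda_m).$$

**The policy term.** At each state, put $R_m=\mathrm{KL}(\pi_m\|\pi_{m+1})$. The update rule gives
$$\alpha_m\langle Q_m,\pi_m-\pi^*\rangle=\mathrm{KL}(\pi^*\|\pi_m)-\mathrm{KL}(\pi^*\|\pi_{m+1})+R_m .$$
Since $L(\pi^*,\hat\lambda_m)\le C^*$, summing and using (8) yields
$$\sum_{m<T}\alpha_m\big(L(\pi_m,\hat\lambda_m)-C^*\big)\le H\log A+H\max_s\sum_{m<T}R_m(s).\tag{9}$$
Here $R_m$ is the log-moment generating function of the centered variable $-\alpha_mQ_m(s,\cdot)$ under $\pi_m(\cdot|s)$. Hoeffding's lemma gives $R_m\le9\alpha_m^2/2$.

For a second bound, note that $\alpha_m\langle Q_m,\pi_m-\pi_{m+1}\rangle=R_m+\mathrm{KL}(\pi_{m+1}\|\pi_m)\ge0$ at every state. Applying (8) from the initial state $s$ and keeping only the time-zero term gives
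$$R_m(s)\le\alpha_m\big(V^{\pi_m,\hat\lambda_m}(s)-V^{\pi_{m+1},\hat\lambda_m}(s)\big).$$
Values are $1$-Lipschitz in $\lambda$. With constant steps, $\|\hat\lambda_{m+1}-\hat\lambda_m\|\le\beta$, so telescoping gives $\sum_{m<T}R_m(s)\le\alpha(6+\beta T)$.

**The multiplier term.** The optimality condition for the projection gives
$$2\beta_mg_m^\top(\lambda-\lambda_{m+1})\le\|\lambda-\lambda_m\|^2-\|\lambda-\lambda_{m+1}\|^2 .$$
Thus $\sum_{m<T}\beta_mg_m^\top(\lambda-\lambda_{m+1})\le2$, which is all the alternating version needs. For the simultaneous version,
$$\sum_{m<T}\beta_mg_m^\top(\lambda-\lambda_m)\le2+\sum_{m<T}\beta_mg_m^\top(\lambda_{m+1}-\lambda_m)\le2+\sum_{m<T}\beta_m^2.\tag{10}$$

With constant steps, Pinsker's inequality gives $\|\pi_{m+1}(\cdot|s)-\pi_m(\cdot|s)\|_1\le3\alpha$. Applying (8) to the costs $e^\top d$ with $\|e\|=1$ gives $\|g_{m+1}-g_m\|\le3H\alpha$. Summation by parts then yields
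$$\sum_{m<T}g_m^\top(\lambda_{m+1}-\lambda_m)=g_{T-1}^\top\lambda_T+\sum_{m=1}^{T-1}(g_{m-1}-g_m)^\top\lambda_m\le2+6H\alpha T .$$

Both claims follow by averaging the two terms and maximizing over $\lambda\in\Lambda$. For the first claim we also use $H\ge3$ and $\log A\ge1$. ∎

We can now prove the theorems.

**Proof of Theorem 1.** *Upper bound.* Since $\mathrm{Err}\le4$, we may assume $U\le1$. Then $U\ge2\sqrt{H/T}$ implies $H/T\le U/4$. In Lemma 4, take the branches containing $\beta$ if $\beta\le\alpha$, and those containing $\alpha$ otherwise. In both cases the bound is at most $11U$.

*Lower bound.* Lemma 3, inequality (4) and $\log A\ge1$ give
$$\mathcal E_T^{\rm mix}\ge\frac16\min\Big\{1,\ \frac{H\log A}{8\alpha T}+\frac{\kappa_0H\theta}2\Big\}.$$
Since $\min\{1,H\theta\}=\min\{1,H\alpha,H\beta\}$, only the term $1/(\beta T)$ remains.

Put $\varepsilon=\min\{1,1/(\beta T)\}$. Take one state and two actions, with $(c,d)=(0,3\varepsilon/4)$ and $(c,d)=(\varepsilon,-\varepsilon/4)$. Assumption 1 holds with $\lambda^*=1$. For $m\le T$ we have $\lambda_m\le3\beta\varepsilon T/4<1$, so the first action always has the lower Lagrangian cost. Its probability stays at least $1/2$. Every mixture therefore has $D\ge\varepsilon/4$, and hence error at least $\varepsilon/4$. The larger of the two lower bounds is at least $\kappa\min\{1,U\}$.

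*Loss of the optimal action.* Take $\sigma$ and $\ell$ from Lemma 3, and let $\varepsilon=\min\{1,\kappa_0H\theta/4\}$. Then $\Delta_t\ge\kappa_0\alpha\theta t/2$ for all $t$. By Lemma 1, $\pi_t$ waits with probability at most $e^{-\kappa_0\alpha\theta t/2}$, and every mixture has error at least $\varepsilon/6$. ∎

**Proof of Theorem 2.** Take $\sigma=1/(3\bar\eta)$ and $\ell=1$. Then $a_m=b_m=\sigma\eta_m\le1/3$ and $|z_m|\le1$, and Lemma 2(i) applies to every realized sequence of steps.

(a) Put $\varphi=\sqrt{\log(A)/T}\le\log A$. From $(a_m-\varphi)^2z_m^2\ge0$ we get $a_m^2z_m^2\ge2\varphi a_mz_m^2-\varphi^2$. By (5), for $t\le T$,
$$\sum_{m<t}B_m\ge\frac{\mu\varphi}{11}\sum_{m<t}a_m-101\mu\log A .$$
Since $101\mu<1/2$, condition (2) holds with $\varepsilon=\min\{1,\mu\sigma H\varphi/22\}$. This value does not depend on the steps, so Lemma 1 proves (a).

(b) The upper bound is Lemma 4 applied to $\bar\pi_t$ for each $t\le T$. For the lower bound, let $\underline a_m=\sigma\underline\eta_m$, a nonincreasing sequence. By (5), all partial sums of $a_m(z_m^2-1/11)$ are at least $-100$. Abel summation gives
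$$\sum_{m<t}a_m^2z_m^2\ge\sum_{m<t}\underline a_ma_mz_m^2\ge\frac1{11}\sum_{m<t}\underline a_m^2-100\,\underline a_0 .$$
Therefore
$$\tfrac12\log A+\sum_{m<t}B_m\ge\tfrac14\log A+\frac{\mu\sigma^2}{22}\sum_{m<t}\underline\eta_m^2,$$
and (4) proves (b).

(c) Fix an infinite schedule, and put $h_m=a_m|z_m|$. By (5), we have $B_m\ge\mu h_m^2/2$ and $\sum_{m<t}a_m\le11(100+\sum_{m<t}h_m)$. Define
$$w_m=\frac{h_m}{1+\sum_{k\le m}h_k^2}.$$
By (4), there is a constant $K_0$, independent of $T$, such that
$$\frac1{\mathcal E_T^{\rm mix}}\le K_0\Big(1+\max_{t\le T}\frac{\sum_{m<t}h_m}{1+\sum_{m<t}h_m^2}\Big)\le K_0\Big(1+\sum_{m<T}w_m\Big).$$
We have $\sum_mw_m^2\le\int_1^\infty q^{-2}\,dq=1$. Hardy's inequality states that $\sum_{T\ge1}(T^{-1}\sum_{m<T}w_m)^2\le4\sum_mw_m^2$. Hence $\sum_T(T\mathcal E_T^{\rm mix})^{-2}<\infty$, which proves necessity.

For sufficiency, take $\eta_m=r(1)/((m+1)r(m+1))\le1$. This sequence is nonincreasing and square-summable, and $\sum_{m<T}\eta_m\ge T\eta_{T-1}=r(1)/r(T)$. Lemma 4 gives $\mathcal E_T^{\rm avg}=O(r(T))$. ∎
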